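# Sample-Path Optimality of Balanced Replication of Identical Tasks in Memoryless Vehicular Clouds with Concave Completion Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—In an encounter-based vehicular cloud, a roadside unit hands replicas of its tasks to passing vehicles and cannot recall them. Jiang, Zhou, Guo and Niu proposed the balanced-task-assignment (BETA) policy, which replicates an unfinished task with the fewest replicas. Their main theorem states that, for one batch of identical tasks with exponential return times, BETA minimizes the mean fraction of tasks that miss a common deadline. We prove that BETA is optimal for the entire completion process: any policy can be coupled with it so that BETA has finished at least as many tasks at every instant. The tasks are identical, and completions are memoryless and observed immediately. The result allows arbitrary exogenous arrivals of tasks and vehicles, provided that the completion rate of a task is nondecreasing and concave in its number of replicas. This condition is also necessary for optimality under all arrivals. The result holds as well for a finite homogeneous fleet with Poisson meetings. For one batch, Poisson vehicle arrivals and exponential return times, we also find the limit of the optimal violation probability as the batch size and the arrival rate grow in proportion. The limit vanishes at a finite deadline, and for short deadlines it follows a cosine-squared law rather than the Rayleigh law.

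**Index Terms**—Vehicular cloud computing, task replication, stochastic ordering, Markov decision process, fluid limit.

## I. Introduction

Vehicular cloud computing uses the spare processors of moving vehicles to serve nearby users. In an encounter-based system, a roadside unit (RSU), called the task-RSU, offloads a task to a passing vehicle, and the output is recovered when that vehicle next meets an RSU. Because this return time is random, the task-RSU gives the same task to several vehicles and keeps the first output. It must therefore decide which task each passing vehicle should receive.

Jiang, Zhou, Guo and Niu [1] introduced this problem and the balanced-task-assignment (BETA) policy. Their Theorem 1 states that BETA minimizes the expected deadline violation ratio of one batch of tasks, when return times are i.i.d. exponential and vehicle arrivals are independent of completions. Many applications depend on more than this mean. A job may need all its tasks to finish, or any $k$ of them, or prescribed numbers by several dates. Tasks may also arrive over time, and in a finite fleet a single meeting can be both a completion and an arrival. We show that BETA is optimal in all these cases.

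Later work on vehicular replication has surveyed BETA [2], learned which vehicles to select [3], [4], and optimized the number of replicas [5]. To our knowledge, none of it strengthens the optimality theorem of [1]. The closest results elsewhere concern servers that are always reachable. Borst, Boxma, Groote and Mauw [6] prove that spreading tasks evenly is optimal in a slotted system whose servers are all reassigned in every slot. Behrouzi-Far and Soljanin [7] show by majorization that a balanced one-time assignment to exponential workers stochastically minimizes the time to finish all tasks. In neither model do earlier replicas remain committed while new ones are placed adaptively. Optimal replication under aging assumptions on the service times is studied in [8], [9]. Sun, Koksal and Shroff [10] obtain optimal and near-optimal policies in stochastic order when replicas can be cancelled. BETA also resembles shortest-queue routing [11], but here one completion wastes all other replicas of the task, so a balanced system can be left with fewer useful replicas than an unbalanced one.

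The contributions of this paper are as follows. All of them concern identical tasks whose completions are observed immediately.

- We prove that BETA maximizes the whole completion process in stochastic order (Theorem 1). This holds for arbitrary exogenous arrivals with memoryless, nondecreasing and concave completion rates, and for a finite homogeneous fleet with Poisson meetings. The proof uses the familiar method of propagating inequalities through event operators [12]. Its new ingredient is a weakened diminishing-returns inequality, which is needed because the value function need not be concave.
- We show that the condition on the rates is necessary, and that memorylessness cannot be dropped if ties are broken arbitrarily (Theorem 2). For one batch, Poisson arrivals and heterogeneous non-exponential return times whose hazard rates lie within a factor $\rho$, BETA is optimal up to stretching time by $\rho$ (Corollary 1).
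- For one batch, Poisson arrivals and exponential return times, we determine the large-system violation probability (Theorem 3), for which [1] gives an upper bound. The limit is also a lower bound for every policy at every system size.

Section II presents the models, and Section III reduces them to a sequence of events. Section IV states the optimality results. Section V analyzes performance, Section VI draws consequences for road traffic, and Section VII concludes. The proofs are in the appendices.

We write $\mathbb Z_+=\{0,1,\dots\}$. For counting processes $X$ and $Y$, the relation $X\preceq Y$ means that they have versions on a common probability space such that, almost surely, $X(t)\le Y(t)$ for all $t\ge0$.

## II. System Model and Problem Formulations

An *offer* is an opportunity for the task-RSU to place one replica on a vehicle. Replicas cannot be moved or recalled. Simultaneous events are processed in a given order, and the initial replica counts are arbitrary. We consider two models.

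1) *Open model.* Task releases and offers occur at arbitrary random times, finitely many in each bounded interval. An unfinished task with $r$ replicas finishes at rate
$$\theta(t)\,h(r),\qquad h:\mathbb Z_+\to[0,\infty).$$
When $h(r)=r$, we also allow each replica to be lost at rate $\nu(t)$, with the task-RSU informed of the loss. The functions $\theta$ and $\nu$ are nonnegative, locally integrable and possibly random. The *environment* consists of the release times, the offer times, $\theta$ and $\nu$. It may have any joint law that does not depend on the policy. The rates above are conditional on the whole environment and on the past.

2) *Closed model.* Each of $M$ vehicles meets each of $B$ RSUs according to independent Poisson processes of rate $\mu$. At a meeting, the vehicle delivers the output of the task it carries, if any, and becomes empty. If the RSU is the task-RSU, an offer of that vehicle follows. Task releases are as above and are independent of the meetings. The environment consists of the release times and the time and RSU of each meeting, but not the identity of the vehicle. In this model $h(r)=r$.

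The decision problem of [1] is the sampled-time version of the open model with $N$ tasks at time zero, $h(r)=r$, $\theta=B\mu$, no losses, and Poisson offers of rate $M\mu$. Other choices of $h$ describe, for example, local computation at the RSU ($h(r)=h_0+r$) or a limit on useful parallelism ($h(r)=\min\{r,r_0\}$).

At each offer, a *policy* selects an unfinished task or declines. It may use the past, independent randomization, and the entire environment, including its future. Let $C^\pi(t)$ be the number of tasks finished by time $t$ under policy $\pi$. For a batch of $N$ tasks with deadline $D$, the violation ratio is
$$p_{\mathrm v}=1-C^\pi(D)/N.$$
The objective in [1] is to minimize $\mathbb E[p_{\mathrm v}]$. Ours is to maximize $C^\pi$ in the order $\preceq$.

## III. Event-Driven Markov Chain Based Approach

Fix checkpoints $d_1<\dots<d_k$ and a bounded, coordinatewise nondecreasing function $\Phi$. We first consider the reward
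$$\mathbb E\,\Phi\big(C^\pi(d_1),\dots,C^\pi(d_k)\big).\tag{1}$$

A state is a pair $s=(\eta,r)$. The vector $\eta$ has one entry in $\mathbb Z_+$ for each checkpoint already passed, and records the completion count there. The vector $r$ has one entry for each released task: its number of replicas, or $\mathrm F$ if it is finished. We allow all such pairs, whether or not they are reachable.

Order the entries by $0<1<\dots<\mathrm F$, and order states coordinatewise. The state $s\pm e_i$ changes $r_i$ by one, with $\mathrm F\pm1=\mathrm F$. The state $s^i$ replaces $r_i$ by $\mathrm F$. Sums over tasks always run over those unfinished in $s$. Define
$$|s|=\sum_l r_l,\qquad H(s)=\sum_l h(r_l),$$
and call $|s|$ the *load*.

### A. Transition Probability

At a *collection* with parameter $\epsilon$, at most one task finishes, and it is task $l$ with probability $\epsilon h(r_l)$. At a *loss event* with parameter $\epsilon$, at most one replica is lost, and it belongs to task $l$ with probability $\epsilon r_l$.

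We generate the open model by uniformization [13]. Let $n(t)$ be the number of tasks released by time $t$, including the initial ones. Let $m(t)$ be the initial load plus the number of offers so far, so that the load is at most $m(t)$. Given the environment, draw independently:

- collections from a Poisson process of intensity $\theta(t)/\epsilon$, with $\epsilon=1/[1+n(t)h(m(t))]$;
- loss events from a Poisson process of intensity $\nu(t)/\epsilon$, with $\epsilon=1/[1+m(t)]$.

This reproduces the rates of Section II exactly.

In the closed model, the vehicle at each meeting is uniformly distributed, given the environment and the past. Each meeting is therefore a collection with $\epsilon=1/M$, followed by an offer if it occurs at the task-RSU. The load is always at most $M$, and it is at most $M-1$ just before an offer.

### B. Finite-Horizon Recursion

Condition on the environment and the event times. Up to $d_k$ there is then a fixed finite list of events, which does not depend on the policy. Start from $J(\eta,r)=\Phi(\eta)$ after the last checkpoint, and apply the following operators backwards along the list:
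$$
\begin{aligned}
\text{offer:}\quad&\mathcal AJ(s)=\max\Big\{J(s),\ \max_iJ(s+e_i)\Big\},\\
\text{collection:}\quad&\mathcal K_\epsilon J(s)=J(s)+\epsilon\sum_lh(r_l)\,[J(s^l)-J(s)],\\
\text{loss:}\quad&\mathcal L_\epsilon J(s)=J(s)+\epsilon\sum_lr_l\,[J(s-e_l)-J(s)],\\
\text{release:}\quad&\mathcal RJ(\eta,r)=J(\eta,(r,0)),\\
\text{checkpoint:}\quad&\mathcal PJ(\eta,r)=J\big((\eta,\#\{i:r_i=\mathrm F\}),r\big).
\end{aligned}\tag{2}
$$
Terms with a zero coefficient are omitted. By backward induction, the resulting functions bound the conditional reward of every policy. A policy that attains the maximum in $\mathcal A$ at every offer attains this bound.

## IV. Sample-Path Optimality of the BETA Policy

**Definition 1** ([1]). At each offer, the BETA policy, denoted by $\beta$, selects an unfinished task with the fewest replicas, if an unfinished task exists. Any tie-breaking rule is allowed.

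**Theorem 1.** *Consider the closed model, or the open model with $h$ nondecreasing and concave. From every initial state and for every policy $\pi$,*
$$C^\pi\preceq C^\beta.$$
*In particular, BETA maximizes (1) for all checkpoints and all bounded nondecreasing $\Phi$ simultaneously.*

*Proof:* See Appendix A. ∎

**Remark 1.** For one batch, taking the mean at time $D$ recovers the statement of [1, Theorem 1]. Theorem 1 shows further that BETA minimizes $\Pr\{p_{\mathrm v}>x\}$ for every $x$ and $D$, and that it stochastically minimizes the vector of ordered completion times. With task arrivals, it stochastically minimizes the backlog process. The coupling need not give each vehicle the same return time under both policies.

**Remark 2.** The difficulty is visible with two tasks and $h(r)=r$. After one completion, the counts $(2,2)$ leave two replicas on the surviving task, whereas $(1,3)$ leave one or three. Concavity of the value in a replica count would settle this comparison, but it is false.

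To see this, start from $(x,0)$ with two immediate offers and no later ones, and let each replica return in time with a small probability $p$. For $x=0,1,2$, the best probabilities of finishing both tasks are asymptotic to $p^2$, $2p^2$ and $4p^2$. We prove instead that an extra replica on a task holding $y$ replicas multiplies any marginal gain by at most $h(y+1)/h(y)$, and that this suffices.

**Remark 3.** Our proof does not use that of [1]. A distributional comparison appears in [1, Lemma 1] under an ordering of total service rates, but the subsequent induction treats only an expected reward. That induction also evaluates the continuation value at the state before the assignment, so it does not address the comparison in Remark 2.

The next theorem shows that the assumptions on the service process are needed.

**Theorem 2.**

1) *If $h$ is not both nondecreasing and concave, there is an instance of the open model with at most two tasks in which BETA does not minimize $\mathbb E[p_{\mathrm v}]$.*
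2) *Suppose instead that return times are i.i.d. with a non-exponential distribution function $G$, where $G(0)=0$ and $0<G(t)<1$ for $t>0$. There is an instance with two tasks and three offers in which BETA, under some tie-breaking rule, does not minimize $\mathbb E[p_{\mathrm v}]$.*

*Proof:* See Appendix B. ∎

When memorylessness fails by a bounded amount, BETA remains approximately optimal.

**Corollary 1.** *Let $N$ tasks start without replicas, and let offers form a homogeneous Poisson process. Suppose that return times are independent of each other and of the offers. Their laws may depend on the vehicle, but all their hazard rates lie in $[\theta,\rho\theta]$ at all ages, where $\theta>0$. Then every policy $\pi$, even one that knows these laws, satisfies*
$$\big(C^\pi(t)\big)_{t\ge0}\preceq\big(C^\beta(\rho t)\big)_{t\ge0}.$$

*Proof:* See Appendix C. ∎

## V. Performance Analysis for the BETA Policy

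Consider the open model with $h(r)=r$, constant $\theta>0$ and no losses. There are $N$ tasks at time zero, without replicas, and offers are Poisson with rate $\alpha N$, where $\alpha>0$. In the parameters of [1], $\theta=B\mu$ and $\alpha=M\mu/N$. Let $P_N(D)=\mathbb E[p_{\mathrm v}]$ under BETA.

Put $v(x)=(x-\lfloor x\rfloor)(\lceil x\rceil-x)$, which is the variance of balanced replica counts with mean $x$. Consider the system
$$u'=-\theta ux,\qquad x'=\frac{\alpha}{u}-\theta v(x),\qquad u(0)=1,\quad x(0)=0.\tag{3}$$
Here $u$ represents the unfinished fraction, and $x$ the mean number of replicas per unfinished task.

**Theorem 3.** *The solution of (3) exists on a finite maximal interval $[0,D^*)$, and $u(t)\to0$ as $t\uparrow D^*$. Set $u(D)=0$ for $D\ge D^*$. In the model of this section, for every $D\ge0$,*
$$\inf_{N\ge1}P_N(D)=\lim_{N\to\infty}P_N(D)=u(D).$$
*Hence every policy, for every $N$, has violation probability at least $u(D)$.*

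*Proof:* See Appendix D. ∎

**Corollary 2** (Cosine-squared law). *Let $z=\alpha\theta D^2/2$ and $c(z)=\cos^2\big(\min\{\sqrt z,\pi/2\}\big)$. Then*
$$c(z)\le u(D)\le c(z)+\frac{(\theta D)^2}{8}.$$
*Moreover, $u(D)>0$ if $z<\pi^2/4$, and $u(D)=0$ if $z\ge\pi^2/4+(\theta D)^2/8$.*

*Proof:* See Appendix D. ∎

**Remark 4.** The short-deadline Rayleigh expression of [1, Corollary 1] is $e^{-z}$. If $N\to\infty$ and then $\theta D\to0$ with $z$ fixed, the violation probability tends to $c(z)$ instead. The difference grows in relative terms as the required reliability increases:

| $z$ | $1$ | $2$ | $\pi^2/4$ |
|---|---|---|---|
| $e^{-z}$ | 0.368 | 0.135 | 0.085 |
| $c(z)$ | 0.292 | 0.024 | 0 |

The bound in [1] comes from a policy that keeps replicating finished tasks, whereas BETA concentrates the offers on a shrinking set of survivors.

## VI. Implications on Road Traffic

Let $L$ be the vehicle density, $V(L)$ the speed and $S$ the road length. Following [1], take $\mu=V(L)/S$, and fix the number of vehicles at its mean $M=LS$. In the model of Section V, offers then have rate $LV(L)$, and $\theta=BV(L)/S$. Let $L^*$ maximize the traffic flow $LV(L)$.

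**Corollary 3.** *In this model, suppose that $V$ is nonincreasing. For every $N$ and every $L\ge L^*$, the completion process of any policy at density $L$ is dominated, in the order $\preceq$, by that of BETA at density $L^*$.*

*Proof:* See Appendix C. ∎

**Remark 5.** The corresponding conclusion in [1, Theorem 3] is derived from the Rayleigh approximation and needs a further condition on the shape of $V$. Corollary 3 needs neither. Also, $z=LV(L)^2BD^2/(2NS)$, so a maximizer of $LV(L)^2$ minimizes both $c(z)$ and $e^{-z}$. The short-deadline optimum density of [1] therefore remains optimal under the cosine-squared law.

## VII. Conclusions

For identical tasks with memoryless and immediately observed completions, BETA maximizes the completion process under all exogenous arrivals exactly when the completion rate is nondecreasing and concave. It does so also in the homogeneous closed fleet. For one batch with Poisson offers and exponential return times, its large-system violation probability solves (3) and vanishes at a finite deadline. We have not determined an exactly optimal policy for task-specific deadlines or for general return-time laws, both of which are raised in [1].

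## Appendix A: Proof of Theorem 1

We identify a class of functions that the operators (2) preserve and on which BETA attains the maximum in $\mathcal A$.

If $h(1)=0$, then $h\equiv0$ and the theorem is trivial. Otherwise define
$$\kappa(y)=h(y)/h(y+1)\in[0,1].$$
This function is nondecreasing, because
$$h(y)h(y+2)\le\Big(\frac{h(y)+h(y+2)}2\Big)^2\le h(y+1)^2.$$

Write $s=(\eta,r)$, $s'=(\eta',r')$ and $\Delta(s,s')=J(s')-J(s)$. Let $\mathcal J_m$ be the class of functions $J$ that are invariant under permutations of the tasks and satisfy the following conditions whenever every state at which $J$ is evaluated has load at most $m$.

- **I)** $\Delta(s,s')\ge0$ if $s\le s'$.
- **II)** $J(s+e_i)\ge J(s+e_j)$ if $r_i\le r_j<\mathrm F$.
- **III)** $\kappa(r_j)\,\Delta(s+e_j,s'+e_j)\le\Delta(s,s')$ if $s\le s'$ and $r_j<\mathrm F$.

The terminal function $\Phi(\eta)$ lies in every $\mathcal J_m$, since $\kappa\le1$. The operators $\mathcal R$ and $\mathcal P$ preserve $\mathcal J_m$, because their state maps preserve the order, the load and the existing replica counts, and commute with adding $e_j$. All five operators preserve permutation invariance. In proving II) we may therefore assume $r_i<r_j$.

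**Lemma 1** (Offers). *If $J\in\mathcal J_{m+1}$, then BETA attains the maximum in $\mathcal AJ(s)$ whenever $|s|\le m$, and $\mathcal AJ\in\mathcal J_m$.*

*Proof:* The case with no released tasks is trivial. Call a task *minimal* in a state if its entry is smallest. By I) and II), $\mathcal AJ(s)=J(s+e_a)$ for every minimal $a$. This proves the first claim. Property I) for $\mathcal AJ$ follows from $s+e_i\le s'+e_i$.

For II), let $r_i<r_j$ and let $b$ be minimal in $s+e_j$. In $s+e_b$, task $i$ has no more replicas than task $j$. Hence
$$\mathcal AJ(s+e_j)=J(s+e_b+e_j)\le J(s+e_b+e_i)\le\mathcal AJ(s+e_i).$$

For III), we choose $a$ minimal in $s$ and $b$ minimal in $s'+e_j$ such that
$$s+e_a\le s'+e_b.\tag{4}$$
Let $y=\min_lr_l<\mathrm F$. Every entry of $s'+e_j$ is at least $y$. If some entry equals $y$, take that task as both $a$ and $b$. Otherwise take any $a$ with $r_a=y$, and distinguish two cases.

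- If $r'_a>y$, then $s+e_a\le s'$, and any minimal $b$ satisfies (4).
- If $r'_a=y$, then necessarily $a=j$. Its entry in $s'+e_j$ is $y+1$, which is minimal, so take $b=a$.

With this choice,
$$
\begin{aligned}
\kappa(r_j)\,[\mathcal AJ(s'+e_j)-\mathcal AJ(s+e_j)]
&\le\kappa(r_j)\,\Delta(s+e_a+e_j,\ s'+e_b+e_j)\\
&\le\Delta(s+e_a,\ s'+e_b)\\
&\le\mathcal AJ(s')-\mathcal AJ(s).
\end{aligned}
$$
The middle step uses I), the monotonicity of $\kappa$, and III) for the pair (4). All states used have load at most $m+1$. ∎

Call a pair $s\le s'$ *elementary* if the two states differ only in $\eta$, or if $s'=s+e_i$ or $s'=s^i$ for an unfinished task $i$.

**Lemma 2.** *It suffices to verify I) for elementary pairs, and III) for elementary pairs with $r'_j<\mathrm F$.*

*Proof:* Join $s$ to $s'$ by elementary steps: first finish tasks, then raise $\eta$, and then add replicas. Along this chain the load never exceeds $\max\{|s|,|s'|\}$. Summing over the steps gives I).

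If $r'_j<\mathrm F$, adding $e_j$ raises every load in the chain by one, and the $j$-th entry along the chain is at least $r_j$. Since $\kappa$ is nondecreasing and all increments are nonnegative, each step satisfies III) with the factor $\kappa(r_j)$. Summing gives III) for $(s,s')$. If $r'_j=\mathrm F$, then $s\le s+e_j\le s'=s'+e_j$, and III) follows from I). ∎

**Lemma 3** (Collections). *We have $\mathcal K_\epsilon J\in\mathcal J_m$ in each of the following cases:*

*(a) $J\in\mathcal J_m$, and $\epsilon H(s)\le1$ whenever $|s|\le m$;*

*(b) $J\in\mathcal J_{m-1}$, $h(r)=r$ and $\epsilon=1/m$.*

*Proof:* We first treat case (a). Put $\delta_y=h(y+1)-h(y)$, which is nonnegative and nonincreasing in $y$.

*Property I).* For an elementary pair, set $\delta=\delta_{r_i}$ if $s'=s+e_i$, and $\delta=0$ otherwise. Expanding (2) gives, for all three types of pair,
$$
\begin{aligned}
\mathcal K_\epsilon J(s')-\mathcal K_\epsilon J(s)
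={}&\big(1-\epsilon[H(s)+\delta]\big)\Delta(s,s')\\
&+\epsilon\sum_lh(r_l)\,\Delta\big(s^l,(s')^l\big)+\epsilon\delta\,\Delta(s,s^i).
\end{aligned}\tag{5}
$$
The last term is present only when $s'=s+e_i$. The quantity $H(s)+\delta$ equals $H(s')$ in that case and $H(s)$ otherwise. All coefficients and differences in (5) are thus nonnegative, which proves I).

*Property III).* Let $r'_j<\mathrm F$. The shifted pair $(s+e_j,s'+e_j)$ is elementary and of the same type. Write (5) for the shifted pair, multiply by $\kappa(r_j)$, and compare with (5) term by term.

- In the first term, the coefficient does not increase, since $h$ is nondecreasing. Apply III) to $(s,s')$.
- For $l\ne j$, the coefficient is unchanged. Apply III) to $(s^l,(s')^l)$.
- For $l=j$, the difference is unchanged and $\kappa(r_j)h(r_j+1)=h(r_j)$. The two terms are equal.
- In the last term, $\delta$ does not increase, by concavity. Since $(s+e_j)^i=s^i+e_j$, apply III) to $(s,s^i)$.

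This proves III).

*Property II).* Put $a=r_i<b=r_j$, $p=s+e_i$ and $q=s+e_j$. Let $f(x)$ be the value of $J$ when one of the tasks $i,j$ is finished, the other has $x$ replicas, and all other coordinates are those of $s$. By symmetry, it does not matter which of the two is finished. Then
$$
\begin{aligned}
\mathcal K_\epsilon J(p)-\mathcal K_\epsilon J(q)
={}&(1-\epsilon H(p))\,[J(p)-J(q)]\\
&+\epsilon\sum_{l\ne i,j}h(r_l)\,[J(p^l)-J(q^l)]+\epsilon Z,
\end{aligned}\tag{6}
$$
where
$$Z=h(a+1)f(b)+h(b)f(a+1)-h(a)f(b+1)-h(b+1)f(a)-(\delta_a-\delta_b)J(q).$$
The terms of (6) other than $\epsilon Z$ are nonnegative by II). With $g(x)=f(x+1)-f(x)$, we can rewrite
$$Z=[h(b)g(a)-h(a)g(b)]+\delta_a[f(b)-f(a)]+(\delta_a-\delta_b)[f(a)-J(q)].\tag{7}$$
The second and third brackets are nonnegative by I), since $a<b$ and $f(a)=J(q^j)$.

For the first bracket, apply III) with both added replicas placed on the surviving task. This gives $g(x)\ge\kappa(x)g(x+1)$ for $a\le x<b$, and hence
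$$g(a)\ge\kappa(a)\cdots\kappa(b-1)\,g(b)=\frac{h(a)}{h(b)}\,g(b).$$
Thus $Z\ge0$, which completes case (a).

*Case (b).* Now $H(s)=|s|$, so all coefficients remain nonnegative. We check that every term with a nonzero coefficient involves only loads at most $m-1$.

The first coefficients in (5) and (6) are $1-\max\{|s|,|s'|\}/m$ and $1-|p|/m$. They vanish if a state of load $m$ is involved. A summand with $h(r_l)\ne0$ finishes a task holding at least one replica, so both of its states have load at most $m-1$. The last term of (5) occurs only when $|s|=|s'|-1\le m-1$. These observations apply equally to the shifted pair.

In (7), the third coefficient is zero. The states defining $f(x)$ for $x\le b$ have load at most $|s|\le m-1$. The value $f(b+1)$ is needed only if $a\ge1$, and then its state has load $|s|-a+1\le m-1$. For $a=0$, the first bracket is $b\,g(0)\ge0$. The argument of case (a) therefore uses only $J\in\mathcal J_{m-1}$. ∎

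**Lemma 4** (Losses). *If $h(r)=r$, $\epsilon m\le1$ and $J\in\mathcal J_m$, then $\mathcal L_\epsilon J\in\mathcal J_m$.*

*Proof:* For an elementary pair, with $w=\max\{|s|,|s'|\}$,
$$\mathcal L_\epsilon J(s')-\mathcal L_\epsilon J(s)=(1-\epsilon w)\Delta(s,s')+\epsilon\sum_lr_l\,\Delta(s-e_l,s'-e_l).\tag{8}$$
This proves I).

For III), let $r'_j<\mathrm F$ and $y=r_j$, so that $\kappa(y)=y/(y+1)$. The case $y=0$ follows from I). For $y\ge1$, write (8) for the shifted pair, multiply by $\kappa(y)$, and apply III) to all terms except the $j$-th summand. The result is at most
$$(1-\epsilon w-\epsilon)\Delta(s,s')+\epsilon\sum_{l\ne j}r_l\,\Delta(s-e_l,s'-e_l)+\epsilon y\,\Delta(s,s').$$
Subtracting this from (8) leaves
$$\epsilon\,[\,y\,\Delta(s-e_j,s'-e_j)-(y-1)\Delta(s,s')\,],$$
which is nonnegative by III) for $(s-e_j,s'-e_j)$.

For II), take $p=s+e_i$ and $q=s+e_j$ with $r_i<r_j$. Losing the added replica leads to $s$ from both states, so
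$$\mathcal L_\epsilon J(p)-\mathcal L_\epsilon J(q)=(1-\epsilon|p|)[J(p)-J(q)]+\epsilon\sum_lr_l\,[J(p-e_l)-J(q-e_l)].$$
In each $s-e_l$, task $i$ still has no more replicas than task $j$. Every bracket is nonnegative by II). ∎

*Proof of Theorem 1:* Attach to each position in the event list the load bound of Section III-A. It is $m(t)$ in the open model. In the closed model, it is $M-1$ just before an offer and $M$ elsewhere.

By backward induction with Lemmas 1, 3 and 4, the value function at a position with bound $m$ lies in $\mathcal J_m$. In the closed model, Lemma 3(b) handles a collection followed by an offer, and Lemma 3(a) handles the other collections. By Lemma 1, BETA attains the maximum at every offer. Averaging over the event list shows that BETA maximizes (1).

It remains to construct the coupling, which is a standard step (cf. [15]). By Strassen's theorem [14], if random vectors $X,Y$ in $\mathbb Z^k$ satisfy $\mathbb E\Phi(X)\le\mathbb E\Phi(Y)$ for all bounded nondecreasing $\Phi$, then they have a coupling with $X\le Y$.

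Apply this theorem to the checkpoints $0,2^{-n},2\cdot2^{-n},\dots,n$. Using conditional laws, extend the coupling to the sequences of completion times $T_i=\inf\{t:C(t)\ge i\}\in[0,\infty]$. The extended coupling is supported on
$$E_n=\big\{\min\{T_i^\beta,n\}\le T_i^\pi+2^{-n}\text{ for all }i\big\}.$$
The sets $E_n$ are closed and decreasing in the compact space $[0,\infty]^{\mathbb N}\times[0,\infty]^{\mathbb N}$. A weak subsequential limit of these couplings has the correct marginals and gives every $E_n$ probability one. Under it, $T_i^\beta\le T_i^\pi$ for all $i$, and so $C^\pi\preceq C^\beta$. ∎

## Appendix B: Proof of Theorem 2

1) Take $\theta=1$ and start without replicas. If $h(a+1)<h(a)$ for some $a$, use one task and $a+1$ offers at time zero. Declining the last offer is strictly better than BETA.

If $h(a-1)+h(a+1)>2h(a)$ for some $a\ge1$, use two tasks and $2a$ offers at time zero. The allocation $(r_1,r_2)$ gives
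$$\mathbb E\,C(D)=[h(r_1)+h(r_2)]D+O(D^2).$$
For small $D$, the allocation $(a-1,a+1)$ is strictly better than BETA's $(a,a)$.

2) Let $X$ have law $G$. Since $G$ is not memoryless, there are $t,x>0$ such that $p_1=\Pr\{X\le t+x\mid X>t\}$ differs from $p_0=G(x)>0$. Use offers at times $0,t,t$ and the deadline $t+x$.

With positive probability, the first replica is still outstanding at time $t$. BETA then assigns the second offer to the other task, and the third offer is a tie. The two choices increase the conditional expected number of completions by $p_0(1-p_1)$ and $p_0(1-p_0)$, respectively. These differ, so one tie-breaking rule is strictly suboptimal. ∎

## Appendix C: Proofs of Corollaries 1 and 3

Let $C_{\Lambda,\theta}$ be the completion process of BETA for the batch when offers have rate $\Lambda$ and return times are exponential with rate $\theta$.

Generate the system of Corollary 1, with offer rate $\Lambda$, from events of intensity $\rho\theta/\epsilon$, where $\epsilon=1/[1+m(t)]$. At such an event, task $l$ finishes with probability equal to the sum of the current hazard rates of its replicas, divided by this intensity. This probability lies in $[\epsilon r_l/\rho,\ \epsilon r_l]$.

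By I), for any $J\in\mathcal J_{m(t)}$, the conditional expectation of $J$ after the event lies between $\mathcal K_{\epsilon/\rho}J(s)$ and $\mathcal K_\epsilon J(s)$. The recursion with $\mathcal K_\epsilon$ therefore bounds the reward of every policy from above. The recursion with $\mathcal K_{\epsilon/\rho}$ bounds the reward of BETA from below. The coupling step of Appendix A gives
$$C^\pi\preceq C_{\Lambda,\rho\theta},\qquad C_{\Lambda,\theta}\preceq C^\beta.\tag{9}$$

Applied to constant hazard rates, (9) shows that $C_{\Lambda,\theta}$ is nondecreasing in $\theta$ in the order $\preceq$. It is also nondecreasing in $\Lambda$ by Theorem 1, since a policy may decline offers at random. Hence
$$C^\pi\preceq C_{\Lambda,\rho\theta}\preceq C_{\rho\Lambda,\rho\theta}\overset{d}{=}C_{\Lambda,\theta}(\rho\,\cdot)\preceq C^\beta(\rho\,\cdot),$$
which proves Corollary 1.

For $L\ge L^*$, both $\Lambda=LV(L)$ and $\theta=BV(L)/S$ are at most their values at $L^*$. Theorem 1 and the two monotonicity properties prove Corollary 3. ∎

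## Appendix D: Proofs of Theorem 3 and Corollary 2

*The differential equation.* The right side of (3) is locally Lipschitz on $u>0$, so there is a unique maximal solution. Since $x'>0$ whenever $x=0$, we have $x\ge0$ and $u\le1$. From $v(x)\le x$ we obtain $x'\ge\alpha-\theta x$, and so
$$x(t)\ge(\alpha/\theta)(1-e^{-\theta t}).\tag{10}$$

Put $y=-\ln u$. Then $y'=\theta x$ and $y''=\alpha\theta e^y-\theta^2v(x)$. Multiply the second identity by $2y'\ge0$ and integrate, using $0\le v\le1/4$:
$$2\alpha\theta(e^y-1)-\frac{\theta^2}{2}y\ \le\ (y')^2\ \le\ 2\alpha\theta(e^y-1).\tag{11}$$

If the solution existed for all time, (10) would give $y\to\infty$. Then (11) would eventually give $y'\ge\sqrt{\alpha\theta}\,e^{y/2}$, which forces blow-up in finite time. Thus $D^*<\infty$. If $y$ stayed bounded on $[0,D^*)$, so would $x$ by (11), and the solution could be extended. Hence $u\to0$ at $D^*$.

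*Proof of Corollary 2.* Write $u=\cos^2\phi$ with $0\le\phi<\pi/2$. For $0<t<D^*$ we have $\phi'>0$, $y'=2\phi'\tan\phi$ and $e^y-1=\tan^2\phi$. Since $y\le e^y-1$, (11) yields
$$\frac{\alpha\theta}{2}-\frac{\theta^2}{8}\le(\phi')^2\le\frac{\alpha\theta}{2}.$$
Consequently, for $D<D^*$,
$$z-\frac{(\theta D)^2}{8}\le\phi(D)^2\le z.\tag{12}$$

The function $c$ is nonincreasing and 1-Lipschitz, because $c'(z)=-\sin(2\sqrt z)/(2\sqrt z)$ on $(0,\pi^2/4)$. As $u(D)=c(\phi(D)^2)$, the two-sided bound follows for $D<D^*$.

Letting $D\uparrow D^*$ in (12) shows that $z\ge\pi^2/4$ whenever $D\ge D^*$. In that range $u(D)=c(z)=0$, so the bound holds there too, and $z<\pi^2/4$ implies $u(D)>0$. Finally, $D<D^*$ implies $z<\pi^2/4+(\theta D)^2/8$ by (12), which proves the last assertion.

*Convergence.* We use the fluid-limit argument of Kurtz [16]. Let $U$ be the number of unfinished tasks and $W$ the load. Under BETA, the replica counts of unfinished tasks differ by at most one, since this holds initially and is preserved by offers and completions. Thus, for $U>0$,
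$$\sum_lr_l^2=\frac{W^2}{U}+U\,v(W/U).$$
An offer increases $W$ by one. Task $l$ finishes at rate $\theta r_l$, which decreases $U$ by one and $W$ by $r_l$. While $U>0$, the process $(U,W)/N$ therefore has drift
$$b(u,w)=\Big(-\theta w,\ \ \alpha-\frac{\theta w^2}{u}-\theta u\,v(w/u)\Big).$$
By (3), the curve $(u,w)=(u,ux)$ solves $(u,w)'=b(u,w)$, and $w(t)\le\alpha t$.

Fix $D<D^*$, and stop the process when it first leaves the rectangle $[u(D)/2,1]\times[0,\alpha D+1]$. In this rectangle $b$ is Lipschitz, the jumps have size $O(1/N)$, and the total jump rate is $O(N)$. By Doob's inequality, the supremum on $[0,D]$ of the stopped martingale part is $O(N^{-1/2})$ in $L^2$.

By Gronwall's inequality, the distance from the curve tends to zero in probability, uniformly up to the earlier of $D$ and the stopping time. Leaving the rectangle by time $D$ requires a distance of at least $\min\{1,u(D)/2\}$, so its probability tends to zero. Hence $P_N(D)\to u(D)$.

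For $D\ge D^*$, we have $P_N(D)\le P_N(D')$ for every $D'<D^*$. Letting $N\to\infty$ and then $D'\uparrow D^*$ gives $P_N(D)\to0$.

*The bound for every $N$.* In the system with $kN$ tasks, split the tasks into $k$ groups of size $N$. Send each offer to a uniformly random group and use BETA within that group. Each group receives Poisson offers of rate $\alpha N$, so this policy has violation probability $P_N(D)$. Theorem 1 gives $P_{kN}(D)\le P_N(D)$, and letting $k\to\infty$ yields $u(D)\le P_N(D)$. By Theorem 1 again, the same lower bound holds for every policy. ∎
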